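# Halving the Hestenes-Stiefel parameter: the Chebyshev rate at nondegenerate minimizers with asymptotically exact line searches and no restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a version of the Hestenes-Stiefel (HS) method in which the secant vector is shifted by the curvature measured along the last step. With exact line searches it is the conjugate gradient method with $\beta_k=\frac12\beta_k^{HS}$. It uses no restarts and no eigenvalue bounds. With Wolfe line searches, a bounded level set and a Lipschitz gradient, its gradients tend to zero. Suppose in addition that the objective is $C^2$ near an accumulation point, that the Hessian there is positive definite with condition number $\kappa$, and that the searches are asymptotically exact. Then, whatever the starting point, the iterates converge with R-factor at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. On strictly convex quadratics with exact searches, unless the first step solves the problem, the coefficients converge to Polyak's heavy-ball parameters for two eigenvalues of the Hessian. Every other constant multiple of $\beta_k^{HS}$ has R-factor $1-O(1/\kappa)$ on some smooth problems.

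**Mathematical subject classification:** 90C30, 65K05.

**Key words:** HS method, modified secant condition, global convergence, rate of convergence.

## 1 Introduction

We study the problem
$$\min f(x),\quad x\in R^n,\tag{1.1}$$
for a continuously differentiable $f$ with gradient $g$. A nonlinear conjugate gradient method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$
where $g_k=g(x_k)$ and $\alpha_k>0$ comes from a line search. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. The choice of Hestenes and Stiefel [11] is
$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{1.3}$$
The Fletcher-Reeves (FR), Polak-Ribière-Polyak (PRP), Dai-Yuan (DY) and Hager-Zhang (HZ) formulas are surveyed in [10].

On a strictly convex quadratic with condition number $\kappa$ and with exact line searches, these methods coincide. Their error is then bounded by a multiple of $r^k$, where
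$$r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\tag{1.4}$$
is the Chebyshev factor. No method that stays in the span of its gradients has a smaller factor uniformly in the dimension [15, Theorem 2.1.13].

A smooth function is nearly quadratic near a nondegenerate minimizer, so one hopes for the same factor on nonlinear problems. Daniel sought such an estimate in [6] and later published a correction [7]. The obstacle is that the iterates approach the minimizer with a direction inherited from elsewhere. Crowder and Wolfe [4] and Powell [17] showed that a wrong first direction usually destroys termination on a quadratic and leaves only linear convergence. The worst-case bounds for PRP and FR in [8] are no better than those of steepest descent. Even exact minimization over the plane of $g_k$ and $s_{k-1}$ is not uniformly accelerated [13].

The known remedies change the iteration. One can restart it periodically [3], or switch to Nesterov steps when a progress test fails [12]. Polyak's heavy-ball method [16] attains (1.4) locally, but it needs the extreme eigenvalues and may cycle from distant points [9]. The globally convergent momentum method of [18] for strongly convex $C^2$ functions needs global curvature bounds, and its factor is larger than (1.4).

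A different line of work, which includes the Dai-Liao (DL) method [5], modifies (1.3) through the secant condition. L. Zhang [20, Algorithm 3.1] introduced the direction
$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \beta_k=\frac{g_k^Tz_{k-1}}{d_{k-1}^Tz_{k-1}},\qquad \theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}-\rho\frac{g_k^Td_{k-1}}{d_{k-1}^Tz_{k-1}}.\tag{1.5}$$
Here $\rho\in[0,1]$, and $z_{k-1}=y_{k-1}+\varepsilon_1s_{k-1}$ is a shifted secant vector of the kind used by Li and Fukushima [14]. The factor $\theta_k$ gives descent under inexact searches. The small constant $\varepsilon_1$ gives global convergence without convexity.

We show that the shift also decides the rate. If it equals the curvature $s_{k-1}^Ty_{k-1}/\|s_{k-1}\|^2$, then under exact searches (1.5) becomes (1.2) with $\beta_k=\frac12\beta_k^{HS}$. The simplest case of our main theorem is the following.

*If $f$ is $C^2$ and strongly convex with minimizer $x^*$, then (1.2) with $\beta_k=\frac12\beta_k^{HS}$ and exact line searches satisfies $\limsup_k\|x_k-x^*\|^{1/k}\le r$ from every starting point, where $\kappa$ is the condition number of $\nabla^2f(x^*)$.*

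The full theorem covers nonconvex functions and inexact searches. To our knowledge, no unrestarted conjugate gradient formula was known to have this property. The proof rests on a scalar that increases at every step on a quadratic, in the spirit of Akaike's analysis of steepest descent [1]. The rate for nonlinear functions is asymptotic, and the method gives up finite termination on quadratics.

Section 2 derives the formula, and Section 3 proves global convergence and the rate. Section 4 gives explicit bounds and the limits of the coefficients for quadratics. Section 5 shows that no other multiple of $\beta_k^{HS}$ will do.

## 2 New formula for the shift and algorithms

We begin with one exact step on a quadratic. Let $A$ be symmetric with eigenvalues in $[\mu,L]$, where $0<\mu<L$. Put $\kappa=L/\mu$, define $r$ by (1.4), and let
$$J^*=\tfrac14\big(\sqrt L-\sqrt\mu\big)^2 .$$
Take any vectors $g,d$ with $g^Td<0$, and put $q=g/\|g\|$. There is a unique $p$ orthogonal to $q$ such that $d$ is a positive multiple of $p-q$. Its length is the tangent of the angle between $d$ and $-g$.

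For a quadratic with Hessian $A$ and current gradient $g$, the exact step along $d$ is
$$s=-\frac{g^Td}{d^TAd}\,d,\qquad y=As,\qquad g^+=g+y,\qquad s^Tg^+=0 .\tag{2.1}$$
We attach three numbers to the pair $(g,d)$:
$$a=s^Ty,\qquad b=\frac{\|g^+\|^2}{a},\qquad J=-\frac{g^Tg^+}{a}.\tag{2.2}$$

**Lemma 2.1.** *We have*
$$\frac{\|g\|^2}{a}=(p-q)^TA(p-q),\qquad J=p^TA(q-p)\le J^*.\tag{2.3}$$
*Suppose $g^+\ne0$, and let $d^+=-g^++\chi\,(y^Tg^+/y^Td)\,d$ for a real $\chi$. Let $q^+,p^+,J^+$ belong to the pair $(g^+,d^+)$. Then*
$$p^+=\chi\frac{y^Tq^+}{a}s,\qquad J^+=\chi(1-\chi)\frac{(y^Tq^+)^2}{a}=\chi(1-\chi)\frac{(b+J)^2}{b}.\tag{2.4}$$
*In particular, for $\chi=\frac12$,*
$$J^+=\frac{(b+J)^2}{4b}=J+\frac{(b-J)^2}{4b}\ge\max\{J,0\}.\tag{2.5}$$

**Proof.** Put $D=(p-q)^TA(p-q)$. Then $s=\|g\|(p-q)/D$ and $a=\|g\|^2/D$, so
$$J=-D-q^TA(p-q)=p^TA(q-p).$$
The upper bound is an inequality of Kantorovich-Wielandt type, and it is trivial if $p=0$. Otherwise put $e=p/\|p\|$ and $\lambda=e^TAe$. Maximizing over $\|p\|$ gives $J\le(q^TAe)^2/(4\lambda)$. Since $q\perp e$ and $(A-\mu I)(LI-A)$ is positive semidefinite,
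$$(q^TAe)^2\le\|Ae\|^2-\lambda^2\le(\mu+L)\lambda-\mu L-\lambda^2 .$$
Hence $4J\le\mu+L-\lambda-\mu L/\lambda\le4J^*$.

The formula for $p^+$ follows from $s\perp g^+$. Substituting it into (2.3) and using $y^Tg^+=a(b+J)$ gives (2.4), and (2.5) follows. □

The HS choice $\chi=1$ resets $J$ to zero. The choice $\chi=\frac12$ maximizes $J^+$ and makes $J$ nondecreasing. Since $J$ is bounded, its increments are summable. Lemma 3.5 will show that a step with a small increment reduces a fixed norm of the gradient by nearly the factor $r$. From now on, $d^+$, $p^+$ and $J^+$ refer to $\chi=\frac12$.

**Algorithm 2.1** (half HS method). Use (1.2) with $\beta_k=\frac12\beta_k^{HS}$ and exact line searches.

To allow inexact searches and nonconvex functions, we produce the factor $\frac12$ by a shift in (1.5).

**Algorithm 2.2** (two-term half HS method).

**Step 0:** Choose $x_0\in R^n$, $\rho\in[0,1]$, $\varepsilon>0$ and $0<\delta<\sigma<1$. Set $d_0=-g_0$ and $k=0$.

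**Step 1:** Stop if $g_k=0$. Otherwise find $\alpha_k>0$ satisfying the Wolfe conditions
$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k.\tag{2.6}$$

**Step 2:** Set $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$ by one.

**Step 3:** If $g_k\neq0$, compute $d_k$ from (1.5) with
$$z_{k-1}=y_{k-1}+t_ks_{k-1},\qquad t_k=\max\Big\{\frac{s_{k-1}^Ty_{k-1}}{\|s_{k-1}\|^2},\ \varepsilon\|g_k\|^{1/2}\Big\}.\tag{2.7}$$
Return to Step 1.

**Remark 2.1.** The first entry of the maximum is the Barzilai-Borwein curvature [2]. The second is a safeguard in the manner of [14], and any $\varepsilon>0$ is allowed. When the first entry is the larger, $d_{k-1}^Tz_{k-1}=2d_{k-1}^Ty_{k-1}$. If the search is also exact, we recover the direction of Algorithm 2.1.

## 3 Convergence properties

We consider Algorithm 2.2 and assume that $g_k\ne0$ for all $k$. The vectors $q_k,p_k$ are those of the pair $(g_k,d_k)$.

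**Assumption A.** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $\ell$ on a neighborhood of $\Omega$.

We use the classical result of Zoutendijk [21] and Wolfe [19].

**Lemma 3.1.** *Under Assumption A, any iteration $x_{k+1}=x_k+\alpha_kd_k$ with $g_k^Td_k<0$ and (2.6) satisfies $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$.*

The next lemma and theorem adapt the arguments of [20] to the shift (2.7).

**Lemma 3.2.** *Let Assumption A hold. For $k\ge1$ put $\psi_k=1-\rho\,g_k^Ts_{k-1}/s_{k-1}^Tz_{k-1}$. Then*
$$g_k^Td_k=-\psi_k\|g_k\|^2,\qquad \frac12\le\psi_k\le\frac1{1-\sigma},\tag{3.1}$$
$$p_k=\frac{q_k^Tz_{k-1}}{\psi_k\,s_{k-1}^Tz_{k-1}}\,(I-q_kq_k^T)s_{k-1},\qquad\|p_k\|\le2+\frac{2\ell}{t_k}.\tag{3.2}$$

**Proof.** Assume inductively that $g_{k-1}^Td_{k-1}<0$, and drop the index from $s_{k-1},y_{k-1},z_{k-1}$. By (2.6), $s^Ty\ge(1-\sigma)|g_{k-1}^Ts|>0$. Therefore
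$$-\frac{\sigma}{1-\sigma}\le\frac{g_k^Ts}{s^Ty}<1 .$$
Since $s^Tz\ge2s^Ty$, the bounds on $\psi_k$ follow. Formula (1.5) can be written as
$$d_k=-\psi_kg_k+\beta_k(I-q_kq_k^T)d_{k-1},$$
which gives both equalities. The last bound follows from $\|z\|\le(\ell+t_k)\|s\|$ and $s^Tz\ge t_k\|s\|^2$. □

**Theorem 3.3.** *Under Assumption A, Algorithm 2.2 satisfies $\sum_k\|g_k\|^3<\infty$. In particular $g_k\to0$.*

**Proof.** The gradient is bounded on $\Omega$. By (2.7) and (3.2), there is a constant $C_0$ with
$$1+\|p_k\|^2\le C_0/\|g_k\|.\tag{3.3}$$
Now apply Lemma 3.1, noting that $(g_k^Td_k)^2/\|d_k\|^2=\|g_k\|^2/(1+\|p_k\|^2)$. □

For the rate we add a local hypothesis.

**Assumption B.** The sequence $\{x_k\}$ has an accumulation point $x^*$ near which $f$ is $C^2$, and the eigenvalues of $A=\nabla^2f(x^*)$ lie in $[\mu,L]$, where $0<\mu<L$.

**Lemma 3.4.** *Under Assumptions A and B, $x_k\to x^*$, $d_k\to0$ and $\|y_k-As_k\|=o(\|s_k\|)$. For all large $k$,*
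$$\|x_k-x^*\|\le2\|g_k\|/\mu,\qquad t_{k+1}=s_k^Ty_k/\|s_k\|^2 .$$

**Proof.** We have $g(x^*)=0$ and $f(x_k)\downarrow f(x^*)$. Let $B$ be a ball centered at $x^*$ on which $\nabla^2f\succeq\frac\mu2I$. If $x_k\in B$, then $\|x_k-x^*\|\le2\|g_k\|/\mu$, and (2.6) gives
$$\frac{\delta\|g_k\|\|s_k\|}{\sqrt{1+\|p_k\|^2}}\le f(x_k)-f(x^*)\le\frac{\|g_k\|^2}{\mu}.$$
By (3.3), $\|s_k\|$ is then at most a constant times $\|g_k\|^{1/2}$. Since $g_k\to0$, for large $k$ the inclusion $x_k\in B$ implies $x_{k+1}\in B$. So the iterates eventually stay in $B$ and converge to $x^*$.

The estimate for $y_k$ follows from the continuity of the Hessian. Eventually $s_k^Ty_k/\|s_k\|^2\ge\mu/2$, so the safeguard in (2.7) is inactive and $p_k$ is bounded. Hence $d_k=\psi_k\|g_k\|(p_k-q_k)\to0$. □

We now return to the exact quadratic step of Section 2. Define
$$\|g\|_*^2=\|g\|^2+\sqrt{\mu L}\;g^TA^{-1}g,\qquad W=rJ+(1-r)J^*,\tag{3.4}$$
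and define $W^+$ from $J^+$ in the same way. Note that $J\le W\le J^*$.

**Lemma 3.5.** *Suppose $g^Td<0$, $g^+\ne0$ and $W>0$. Then $h=r^{-1}\log(W^+/W)$ is nonnegative, and*
$$\|g^+\|_*\le r\,e^{h+2\sqrt h}\,\|g\|_* .\tag{3.5}$$

**Proof.** Put $F=g^TA^{-1}g$, $F^+=(g^+)^TA^{-1}g^+$ and $\nu=\sqrt{\mu L}$. Since $y^TA^{-1}g^+=s^Tg^+=0$, we have $g^TA^{-1}g^+=F^+$ and $F=F^++a$. Applying $\|v\|^2\ge\mu\,v^TA^{-1}v$ to $v=g^++\gamma g$ gives, for every real $\gamma$,
$$\gamma^2\|g\|^2\ge(2\gamma J-b+\gamma^2\mu)\,a+\mu(1+\gamma)^2F^+ .\tag{3.6}$$
Adding $\gamma^2\nu F$ to both sides,
$$\gamma^2\|g\|_*^2\ge\big[2\gamma J-b+\gamma^2(\mu+\nu)\big]a+\big[\mu(1+\gamma)^2+\gamma^2\nu\big]F^+ .$$
Direct calculation shows that
$$r^2(\mu+\nu)=2(1-r)J^*,\qquad\mu(1+r)^2+r^2\nu=\nu .$$
Let $m=\max\{1,b/W\}$ and take $\gamma=rm$. The first bracket is at least $2mW-b\ge b$, and the second is at least $\nu$. As $ab=\|g^+\|^2$, we obtain $\|g^+\|_*\le rm\|g\|_*$.

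It remains to bound $m$. By (2.5), $h\ge0$, which settles the case $m=1$. If $m>1$, then $b=mW>W\ge J$. Hence (2.5) and Bernoulli's inequality give
$$\frac{W^+}{W}\ge1+r\frac{(m-1)^2}{4m}\ge\Big(\frac{(m+1)^2}{4m}\Big)^{r}.$$
Thus $\frac12(m^{1/2}+m^{-1/2})\le e^{h/2}$, and so
$$m^{1/2}\le e^{h/2}\big(1+\sqrt{1-e^{-h}}\big)\le e^{h/2+\sqrt h}.\qquad\square$$

We measure the error of the line search by
$$\eta_k=\frac{|g_{k+1}^Td_k|}{|g_k^Td_k|},\qquad\bar\eta=\limsup_{k\to\infty}\eta_k .$$
The searches are *asymptotically exact* if $\bar\eta=0$. No rate of decay of $\eta_k$ is required. The following is our main result.

**Theorem 3.6.** *Let Assumptions A and B hold, and let $\kappa=L/\mu$. Then Algorithm 2.2 satisfies*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+K\bar\eta^{1/4}.\tag{3.7}$$
*The constant $K$ depends only on $\kappa$, and is bounded by a fixed power of $\kappa$ when $\kappa\ge2$. In particular, with asymptotically exact searches the R-factor is at most $r$.*

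**Proof.** Since $x_k\to x^*$, there is nothing to prove if $K\bar\eta^{1/4}\ge1$. It therefore suffices to show, for $K$ large enough, that the R-factor is at most $r+K\xi$ whenever $\bar\eta^{1/4}<\xi<1/K$.

By Lemma 3.4, after discarding finitely many iterations we have
$$\eta_k\le\xi^4,\qquad\|y_k-As_k\|\le\xi^4\mu\|s_k\|,\qquad t_{k+1}=s_k^Ty_k/\|s_k\|^2 .$$
These relations and (1.5) are preserved when $f$ and the directions are divided by $\mu$, so we take $\mu=1$. Put
$$W_*=(1-r)J^*=r^2(1+\sqrt\kappa)/2 .$$
Below, $C\ge1$ and the constants in $O(\cdot)$ are bounded by fixed polynomials in $\kappa$, $1/r$ and $1/W_*$. We only need $\xi$ to be smaller than the reciprocal of such a polynomial. This gives the stated dependence of $K$ on $\kappa$.

The quantities $a_k,J_k,W_k$, and those with superscript $+$, come from the exact quadratic step applied to the actual pair $(g_k,d_k)$.

*Comparison with the quadratic step.* Put $e=s_k/\|s_k\|$ and $v=y_k/\|s_k\|$. Then $v=Ae+O(\xi^4)$ and $t_{k+1}=e^Tv\ge\frac12$. From $s_k^Ty_k=(1+O(\xi^4))|g_k^Ts_k|$ we get
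$$\psi_{k+1}=1+O(\xi^4),\qquad\|s_k\|=\big(1+O(\xi^4)\big)\frac{|g_k^Te|}{e^TAe}.$$
Consequently
$$\|g_{k+1}-g_k^+\|=O(\xi^4)\|g_k\|,\qquad\|g_{k+1}\|_*\le C\|g_k\|_* .\tag{3.8}$$
With $q=q_{k+1}$, formula (3.2) reads
$$p_{k+1}=\frac{q^Tv+t_{k+1}q^Te}{2\psi_{k+1}t_{k+1}}\big(e-(q^Te)q\big).\tag{3.9}$$
After discarding one more iteration, we thus have $p_k=O(1)$ for all $k$. By (2.3), $\|g_k\|^2/a_k=O(1)$.

Call $k$ *regular* if $\|g_k^+\|\ge\xi^2\|g_k\|$. For such $k$, (3.8) gives $q_{k+1}=q_k^++O(\xi^2)$. Since $e^Tq_k^+=0$, it follows from (3.9) and (2.4) that
$$p_{k+1}=\frac{e^TAq_k^+}{2e^TAe}\,e+O(\xi^2)=p_k^++O(\xi^2).$$
Using (2.3), we obtain for regular $k$
$$J_{k+1}=J_k^++O(\xi^2),\qquad\|g_{k+1}\|_*=\big(1+O(\xi^2)\big)\|g_k^+\|_* .\tag{3.10}$$
If $k$ is not regular, then (2.2) and (3.8) give
$$J_k=O(\xi^2),\qquad\|g_{k+1}\|_*\le C\xi^2\|g_k\|_* .\tag{3.11}$$

*A potential function.* Let
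$$\widehat W_k=r\max\{J_k,0\}+W_*\in[W_*,J^*],\qquad E_k=\log\|g_k\|_*-\frac{1+1/\xi}{r}\log\widehat W_k .$$
For every $k$ we have $\log\widehat W_{k+1}\ge\log\widehat W_k-O(\xi^2)$. This follows from (2.5) and (3.10) if $k$ is regular, and from (3.11) otherwise. Hence
$$E_{k+1}-E_k\le\begin{cases}\log C+O(\xi),&\text{for every }k,\\ \log(C\xi^2)+O(\xi),&\text{if }k\text{ is not regular.}\end{cases}\tag{3.12}$$

Suppose next that both $k-1$ and $k$ are regular. By (2.5) and (3.10), $J_k\ge-O(\xi^2)$. Therefore $W_k>0$, and
$$\log\widehat W_k=\log W_k+O(\xi^2),\qquad\log\widehat W_{k+1}=\log W_k^++O(\xi^2).$$
Apply Lemma 3.5 together with $h+2\sqrt h\le\xi+(1+1/\xi)h$. By (3.10), this gives
$$E_{k+1}-E_k\le\log r+O(\xi).\tag{3.13}$$

*Summation.* Take $\xi\le r/C$. Whenever a nonregular index is followed by a regular one, group the two together. By (3.12), such a pair contributes at most $2\log r+O(\xi)$, and an unpaired nonregular index contributes at most $\log r+O(\xi)$. All remaining indices, except possibly the first, satisfy (3.13). Therefore
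$$\limsup_k E_k/k\le\log r+O(\xi).$$
Since $\log\widehat W_k$ is bounded, $\limsup_k\|g_k\|^{1/k}\le r+O(\xi)$. Lemma 3.4 transfers this bound to $\|x_k-x^*\|$. □

If $A$ is a multiple of the identity and $\bar\eta=0$, letting $L\downarrow\mu$ gives R-factor zero. So for asymptotically exact searches, $\kappa$ may always be taken to be the condition number of $A$.

**Corollary 3.7.** *Let $f$ be $C^2$ and strongly convex with minimizer $x^*$, and let $\kappa$ be the condition number of $\nabla^2f(x^*)$. From every $x_0$, Algorithm 2.1 terminates at $x^*$ or converges to it with R-factor at most $r$.*

**Proof.** Assumption A holds. Let $\mu_0$ be the modulus of strong convexity. An exact step satisfies $f(x_k)-f(x_{k+1})\ge\frac{\mu_0}2\|s_k\|^2$ and $|g_k^Ts_k|=s_k^Ty_k\le\ell\|s_k\|^2$. So (2.6) holds with $\delta=\mu_0/(4\ell)$ and $\sigma=\frac12$.

Also $s_k^Ty_k\ge\mu_0\|s_k\|^2$, so the safeguard is never active if $\varepsilon$ is small enough. Thus Algorithm 2.1 is an instance of Algorithm 2.2 with $\eta_k=0$. Theorem 3.3 gives Assumption B, and Theorem 3.6 applies. □

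One quadratic interpolation is enough to make the searches asymptotically exact.

**Corollary 3.8.** *Let Assumptions A and B hold and $\delta<\frac12$. Suppose the line search accepts*
$$\hat\alpha_k=\frac{-g_k^Td_k}{2\,[f(x_k+d_k)-f(x_k)-g_k^Td_k]}$$
*whenever this number is defined, is positive and satisfies (2.6). Then eventually each iteration uses one gradient and two function values, and the R-factor is at most $r$.*

**Proof.** By Lemma 3.4, $\hat\alpha_k=-(1+o(1))\,g_k^Td_k/d_k^TAd_k$ and $\hat\alpha_kd_k\to0$. Taylor's theorem gives
$$g(x_k+\hat\alpha_kd_k)^Td_k=o(|g_k^Td_k|),\qquad f(x_k+\hat\alpha_kd_k)-f(x_k)=\big(\tfrac12+o(1)\big)\hat\alpha_kg_k^Td_k .$$
So $\hat\alpha_k$ is eventually accepted, and $\bar\eta=0$. □

**Remark 3.1.** By (3.7), a fixed tolerance $\eta_k\le(2K\sqrt\kappa)^{-4}$ gives an R-factor of at most $1-1/(2\sqrt\kappa)$. This tolerance is independent of $n$, but it is far smaller than those used in practice.

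## 4 Applications to quadratic functions

In this section $f$ is a quadratic with minimizer $x^*$, whose Hessian $A$ has eigenvalues in $[\mu,L]$, $0<\mu<L$. We use Algorithm 2.1.

If $g_0$ is an eigenvector, the first step solves the problem, so we exclude this case and $g_0=0$. Then $J_0=0$ and $J_1=b_0/4>0$. Inductively $g_{k+1}^Tg_k=-a_kJ_k<0$ for $k\ge1$, so the method never terminates. With $\Delta_k=J_{k+1}-J_k$, Lemma 2.1 gives
$$\Delta_k=\frac{(b_k-J_k)^2}{4b_k},\qquad\sum_k\Delta_k\le\frac L4,\qquad b_k\le4J_{k+1}\le L.\tag{4.1}$$

We first give bounds that hold for finite $k$ and in every dimension.

**Theorem 4.1.** *With $\Lambda=1+\frac12\log\kappa$,*
$$\|g_k\|_*\le r^k\exp\big(\Lambda+2\sqrt{\Lambda k}\big)\|g_0\|_* .\tag{4.2}$$
*Moreover, for $u\ge1$ we have $f(x_k)-f(x^*)\le e^{-u}(f(x_0)-f(x^*))$ whenever*
$$k\ge2\sqrt\kappa\,u+6(\kappa u)^{2/3}.\tag{4.3}$$

**Proof.** The numbers $W_k$ increase from $(1-r)J^*$ and never exceed $J^*$. So the numbers $h_k$ of Lemma 3.5 satisfy
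$$\sum_kh_k\le\frac1r\log\frac1{1-r}\le1+\log\frac1{1-r}\le\Lambda .$$
Multiplying the inequalities (3.5) and using the Cauchy-Schwarz inequality proves (4.2).

For (4.3), let $1\le M\le\sqrt\kappa$ and $\tau=4L/M$. Write $G_k=\|g_k\|^2$ and $F_k=g_k^TA^{-1}g_k=2(f(x_k)-f(x^*))$. By (4.1),
$$2|b_k-J_k|=4\sqrt{b_k\Delta_k}\le\frac\tau2+\frac{8b_k\Delta_k}{\tau}.$$
So (3.6) with $\gamma=1$ gives
$$G_k\ge\Big(1-\frac{8\Delta_k}\tau\Big)G_{k+1}-\frac\tau2a_k+4\mu F_{k+1}.\tag{4.4}$$

Set $w_0=0$, and let $w_{k+1}$ be the point of $[0,1]$ nearest to
$$\tilde w_{k+1}=w_k+\frac1M-\frac{8\Delta_k}{\tau}.$$
Put $U_k=w_kG_k+\tau F_k$. From (4.4), $F_k=F_{k+1}+a_k$ and $a_k\ge G_{k+1}/L$, we get
$$U_k\ge\Big(\tilde w_{k+1}+\frac1M\Big)G_{k+1}+\tau\Big(1+\frac{w_kM}\kappa\Big)F_{k+1}.$$
This shows $U_{k+1}\le U_k$ when $\tilde w_{k+1}\ge0$. Otherwise $U_{k+1}=\tau F_{k+1}\le U_k$ as well. When $w_k=w_{k+1}=1$, it shows $U_k\ge(1+M/\kappa)U_{k+1}$, because $1/M\ge M/\kappa$.

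If $w_{k+1}<1$, then $w_{k+1}-w_k\ge1/M-8\Delta_k/\tau$. At the other indices $w_{k+1}\ge w_k$. Summing and using (4.1), we see that at most $M(1+M/2)$ indices have $w_{k+1}<1$. So $w_k=w_{k+1}=1$ fails at most $M^2+2M+1\le4M^2$ times, and
$$F_k\le(1+M/\kappa)^{4M^2-k}F_0 .$$
Take $M=\min\{(\kappa u)^{1/3},\sqrt\kappa\}$ and use $\log(1+M/\kappa)\ge M/(2\kappa)$. □

Akaike [1] showed that steepest descent settles into a zigzag in a plane. The next theorem describes the corresponding limit of the half HS method.

**Theorem 4.2.** *There are eigenvalues $\lambda_-<\lambda_+$ of $A$ such that*
$$\alpha_k\to\frac4{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2},\qquad\beta_k\to\bar r^{\,2},\qquad\frac{\|g_{k+1}\|}{\|g_k\|}\to\bar r=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}.\tag{4.5}$$
*For a nonempty open set of starting points, $\lambda_-$ and $\lambda_+$ are the extreme eigenvalues of $A$.*

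**Proof.** By (4.1), $J_k$ and $b_k$ have a common limit $J>0$. Put $e_k=d_k/\|d_k\|$, $\lambda_k=e_k^TAe_k$ and $T_k=\|p_k\|^2$. Since $d_k=\|g_k\|(p_k-q_k)$, Lemma 2.1 gives
$$J_{k+1}=\frac{(e_k^TAq_{k+1})^2}{4\lambda_k}=\lambda_kT_{k+1},\qquad\frac1{\alpha_k}=\frac{\|g_k\|^2}{a_k}=\lambda_k(1+T_k).\tag{4.6}$$
In particular, $T_k$ is bounded and bounded away from zero for $k\ge1$.

Let $\Pi_k$ be the plane spanned by the orthonormal vectors $e_k,q_{k+1}$. Put $\phi_k=(1+T_k)\operatorname{dist}(q_k,\Pi_k)^2$. We have $(q_k^Te_k)^2=1/(1+T_k)$ and $(q_k^Tq_{k+1})^2=\alpha_kJ_k^2/b_k$. Therefore
$$0\le\phi_k=T_k-\frac{J_k^2}{b_kJ_{k+1}}T_{k+1}=T_k-T_{k+1}+o(1).\tag{4.7}$$
Since $Ae_k=(g_{k+1}-g_k)/\|s_k\|$, we also have $\operatorname{dist}(Ae_k,\Pi_k)^2=\lambda_k^2\phi_k$.

We claim that if $\phi_k\to0$, $\phi_{k+1}\to0$ and $T_k\to T$ along a subsequence, then two eigenvalues of $A$ satisfy
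$$J=\tfrac14\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2,\qquad J/T=\sqrt{\lambda_-\lambda_+}.\tag{4.8}$$
By (4.7) and (4.6), $T_{k+1}$ and $T_{k+2}$ tend to $T$, while $\lambda_k$ and $\lambda_{k+1}$ tend to $\lambda=J/T$. Pass to a further subsequence on which
$$(e_k,\ q_{k+1},\ p_{k+1},\ e_{k+1},\ q_{k+2})\to(e,\ q,\ p,\ e',\ q').$$
Let $\Pi=\operatorname{span}\{e,q\}$ and $\Pi'=\operatorname{span}\{e',q'\}$. Then $Ae\in\Pi$, $Ae'\in\Pi'$ and $q\in\Pi'$. Moreover $p=\pm\sqrt T\,e$, and $e'$ is parallel to $p-q$. So $e'$ lies in $\Pi$ and is parallel to neither $e$ nor $q$. Hence $\Pi'=\Pi$, and this plane is invariant under $A$.

By (4.6) and (2.3),
$$(e^TAq)^2=4J\lambda,\qquad p^TAp=J,\qquad p^TAq=2J,\qquad(p-q)^TA(p-q)=\lambda+J .$$
Thus $q^TAq=\lambda+4J$. The restriction of $A$ to $\Pi$ therefore has determinant $\lambda^2$ and trace $2\lambda+4J$, which proves (4.8).

Only finitely many values of $T$ satisfy (4.8). Suppose that $T_{2j}$ does not converge, and choose a different value $T$ strictly between its lower and upper limits. Then $T_k<T\le T_{k+2}$ for infinitely many even $k$. Along these indices, (4.7) gives
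$$0\le\phi_k+\phi_{k+1}=T_k-T_{k+2}+o(1).$$
This forces $\phi_k\to0$, $\phi_{k+1}\to0$ and $T_k\to T$, contradicting the claim.

So $T_{2j}$ converges. By (4.7), $T_{2j+2}-o(1)\le T_{2j+1}\le T_{2j}+o(1)$. Hence the whole sequence converges, $\phi_k\to0$, and (4.8) holds for the limit. The limits (4.5) now follow from (4.6) and the identities
$$\|g_{k+1}\|^2/\|g_k\|^2=\alpha_kb_k,\qquad\beta_{k+1}=\tfrac12\alpha_k(b_k+J_k).$$

Finally, let $g_0$ be the sum of eigenvectors for the smallest and the largest eigenvalue. The gradients stay in their plane, so $\lambda_\pm$ is the extreme pair. For some $k$, therefore, $J_k$ exceeds $\frac14(\sqrt{\lambda'}-\sqrt{\lambda''})^2$ for every other pair $\lambda',\lambda''$ of eigenvalues. By continuity this remains true for nearby starting points, and by monotonicity it remains true in the limit. By (4.8), those points also give the extreme pair. □

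**Remark 4.1.** The limits of $\alpha_k$ and $\beta_k$ are Polyak's optimal stepsize and momentum [16] for the interval $[\lambda_-,\lambda_+]$. The last assertion shows that the factor $r$ in Corollary 3.7 is attained for every positive definite Hessian with $\kappa>1$.

## 5 Examples

We now show that $\frac12$ is the only multiple of $\beta_k^{HS}$ whose R-factor is always $1-\Omega(\kappa^{-1/2})$ under exact searches.

**Theorem 5.1.** *Let $\chi\ne\frac12$ be real. There is a constant $C_\chi$ such that, for arbitrarily large $\kappa$, there are a $C^\infty$ function on $R^4$ (not necessarily convex) and a starting point with the following properties. Assumption A holds, and the Hessian at the unique global minimizer $x^*$ is positive definite with condition number $\kappa$. Method (1.2) with $\beta_k=\chi\beta_k^{HS}$ and global minimization along each line converges to $x^*$, and*
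$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}\ge1-C_\chi/\kappa .$$

**Proof.** Identify $R^4$ with $\mathbb C^2$. Let $A$ multiply the two complex coordinates by $\lambda_1,\lambda_2>0$, and put $Q(x)=\frac12x^TAx$. Take weights $w_1,w_2>0$ with sum one, and complex numbers with $|\zeta_1|=|\zeta_2|=c<1$. For all integers $k$, set
$$g_k=\big(\sqrt{w_1}\,\zeta_1^k,\ \sqrt{w_2}\,\zeta_2^k\big),\qquad x_k=A^{-1}g_k,\qquad d_k=x_{k+1}-x_k .$$
We impose three conditions, with $\beta$ real:
$$\zeta_j^2-(1+\beta-\lambda_j)\zeta_j+\beta=0,\qquad\sum_jw_j\frac{c^2-\operatorname{Re}\zeta_j}{\lambda_j}=0,\qquad\chi\sum_jw_j(c^2-\operatorname{Re}\zeta_j)=\beta .\tag{5.1}$$
The first says that $d_{k+1}=-g_{k+1}+\beta d_k$. The second says that $g_{k+1}^Td_k=0$. Together they give $d_k^Ty_k=\|g_k\|^2$, and then the third says that $\beta=\chi\beta^{HS}_{k+1}$. So (5.1) yields an orbit of the method on $Q$ with R-factor $c$.

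*The case $\chi<\frac12$.* Take $\zeta_1=c$, $\zeta_2=-c$ and $\beta=\chi c^2/(1-\chi)$, so that $|\beta|<c$. Then (5.1) holds with
$$w_1=\tfrac12(1-\beta/c),\qquad w_2=\tfrac12(1+\beta/c),\qquad\lambda_1=2w_1(1-c),\qquad\lambda_2=2w_2(1+c).$$
As $c\to1$, the ratio $\kappa=\lambda_2/\lambda_1$ satisfies $\kappa(1-c)\to2/(1-2\chi)$.

*The case $\chi>\frac12$.* Fix $\lambda_2\in(2/\chi,4)$ and put
$$\beta=c^2,\qquad\omega=1-c^2,\qquad M=\omega+\frac{2c^2}\chi,\qquad\lambda_1=\omega\,\frac{\lambda_2-M}{\lambda_2-\omega}.$$
For $c$ close to one, $(1-c)^2<\lambda_1<M<\lambda_2<(1+c)^2$. The roots $\zeta_j$ of the first equation in (5.1) then have modulus $c$, and $c^2-\operatorname{Re}\zeta_j=(\lambda_j-\omega)/2$.

Choose the weights so that $\sum_jw_j\lambda_j=M$. This is the third condition. The second holds because
$$\sum_j\frac{w_j}{\lambda_j}=\frac{\lambda_1+\lambda_2-M}{\lambda_1\lambda_2}=\frac1\omega .$$
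Again $\kappa(1-c)$ has a finite positive limit as $c\to1$.

*The first step.* It remains to enter the orbit by a steepest descent step. This is automatic if $\chi=0$. Otherwise $v=\beta d_0$ is nonzero and orthogonal to $g_1$. For any $\gamma>0$, put
$$\tilde g=-\chi\frac{\|g_1\|^2}{\|v\|^2}\,v,\qquad\tilde x=x_1+\gamma\tilde g .$$
Then $x_1$ minimizes $Q$ on the line through $\tilde x$ with direction $-\tilde g$, and $Q(\tilde x)>Q(x_1)$. Let $\varphi$ be smooth and supported in the unit ball, with $\varphi(0)=1$. Define
$$f(x)=Q(x)+\varphi\big((x-\tilde x)/R\big)\,(\tilde g-A\tilde x)^T(x-\tilde x).$$
Then $\nabla f(\tilde x)=\tilde g$. For small $R$, both $f$ and $Q$ exceed $Q(x_1)$ on the support of the added term. So $f$ and $Q$ have the same minimizer on each search line.

Started at $\tilde x$, the method therefore moves to $x_1$. Its next direction is
$$-g_1-\chi\frac{\|g_1\|^2}{\|\tilde g\|^2}\,\tilde g=-g_1+v=d_1 ,$$
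and from then on it follows the orbit. □

**Remark 5.1.** For $\chi=1$, consecutive gradients in this example are orthogonal. So the HS, FR, PRP, DY, DL and HZ formulas, and Algorithms 2.1 and 2.2 of [20], all produce the same slow sequence. On the same function, Algorithm 2.2 of the present paper with asymptotically exact searches has R-factor at most $r$ whenever it converges to $x^*$.

**Remark 5.2.** A constant shift $\varepsilon_1$ does not avoid these examples. On the orbit with $\chi=\frac13$, the curvature $s_k^Ty_k/\|s_k\|^2$ is constant. Choose $1/\gamma$ equal to this constant, so that the first step has the same curvature. Then scale $f$ so that the curvature equals $\varepsilon_1/2$. With exact searches, Algorithm 3.1 of [20] now has $\beta_k=\frac13\beta_k^{HS}$ and follows the slow orbit.

## 6 Conclusions

Shifting the secant vector by the measured curvature halves the HS parameter under exact searches, and on quadratics it makes the scalar $J$ monotone. Under Assumption A, the resulting method is a globally convergent descent method with Wolfe searches. With asymptotically exact searches it has the Chebyshev R-factor at any nondegenerate $C^2$ minimizer that it approaches, however it got there. No other constant multiple of the HS parameter has this property.

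We do not claim a global accelerated complexity bound for general smooth convex functions, and we have made no numerical comparisons. It remains open how large a fixed line search tolerance can be, and whether the term $(\kappa u)^{2/3}$ in (4.3) is necessary.
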